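\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\title{Counting the Entropic Signatures of Class Speciation\\ in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peaks of the class-conditional entropy production are used to locate the noise levels at which a diffusion model commits to a class. The current picture assigns one peak to each pair of classes. We determine how far this picture extends. For a fixed number of log-concave classes in $\R^d$, with any prior and any partition of the labels, the largest possible number of peaks is $\Theta(\log\log d)$. Here a peak must reach a fixed height per unit of log signal-to-noise ratio and fall by half on both sides. Two nearly Gaussian product classes attain this order. The upper bound rests on a dimension-free convexity theorem: between two log-concave densities, every R\'enyi divergence of order less than one is convex in the noise variance. Without log-concavity there is no such rigidity. Asymptotically isotropic classes that satisfy the self-averaging assumptions of the general speciation theory can realize every non-decreasing entropy profile in the high-dimensional limit.
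\end{abstract}

\section{Introduction}

Diffusion models generate data by reversing a Gaussian noising process \citep{ho,song}. Along the reverse process, a sample passes from ambiguity about its class to commitment. This passage is called speciation \citep{raya,biroli}.

\citet{handke} proposed to detect speciation through the entropy of the class given the noisy state. For a finite isotropic Gaussian mixture, they show that the time derivative of this entropy, the entropy production, concentrates at the speciation time. They then argue that the mechanism persists for the pure density decompositions of \citet{achilli}. At low noise the posterior suppresses a pair of classes, and at high noise their scores agree, so each pair should contribute a peak in one critical window. They apply this reading to partitions of the label set in trained models.

The argument does not say what happens between the two extremes. Can two classes produce several peaks? Does a tall peak mean that the decision has been made? Which profiles can occur at all? The answers determine how much can be read from a measured entropy curve.

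We make three contributions.
(i) For log-concave classes, we prove that the overlap of the noised classes is a log-concave function of the noise variance, in every dimension (Theorem~\ref{thm:convex}). For two such classes, a tall peak therefore forces commitment immediately afterwards (Corollary~\ref{cor:shape}).
(ii) We show that the peak still need not be unique. For a fixed number of log-concave classes, the maximal number of resolved peaks of a fixed height is of order $\log\log d$ (Theorem~\ref{thm:count}).
(iii) For general pure density decompositions, we show that any finite chain of successively coarser observations of the label can be reproduced asymptotically, at prescribed noise variances between $d^{\delta}$ and $d^{1-\delta}$ (Theorem~\ref{thm:universal}).

\section{Related Work}

\paragraph{Information theory}
When the reference measure is log-concave, \citet{kp} prove that the $\chi^2$-divergence is log-convex along the heat flow. Under the same assumption, \citet{ko} prove convexity of the $\varphi$-divergences with $1/\varphi''$ concave, which include the Kullback--Leibler divergence; see also \citet{wibisono}. These divergences can be large while the classes still overlap, so they do not bound the class entropy from above. R\'enyi divergences of order less than one do, but they fall outside that family. For them, log-concavity of the reference alone does not give convexity (Section~\ref{sec:general}).

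We borrow several tools. The parabolic calculus of Appendix~\ref{app:convex} is that of \citet{kp}, applied to a geometric mean of heat flows. The monotonicity of such geometric means is classical \citep{bcct}. The variance inequality of \citet{bl} has been combined with heat flow before, for the volume product \citep{cgnt}. Lemma~\ref{lem:speed} uses the frequency method of \citet{an}. Theorem~\ref{thm:universal} uses the classical $\sqrt{2\log n}$ threshold for detecting a sparse signal; see \citet{dj}.

\paragraph{Physics perspective}
\citet{biroli} and \citet{achilli} predict speciation times from the means and covariances of the classes, with one time for each pair. \citet{lichen} bound the location of critical windows for strongly log-concave mixtures, and \citet{bozorgnia} does so for separated clusters. \citet{hunt} solve a hierarchical model with several transitions. \citet{causin} bound the number of directions in which a mixture density can become critical at one point. We know of no earlier bound on the number of entropy-production peaks.

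\section{Preliminaries}

\subsection{Diffusion Models}
Let $Z\in\{1,\dots,K\}$ have prior $(\pi_r)$, and let $X\in\R^d$ have density $P_r$ given $Z=r$. Up to an invertible rescaling, a forward kernel $\mathcal N(\alpha_tx,\sigma_t^2\Id)$ produces
\[
X_v=X+\sqrt v\,\xi,\qquad \xi\sim\mathcal N(0,\Id),\qquad v=\sigma_t^2/\alpha_t^2 .
\]
We use the noise variance $v$ as time. The variance-preserving (VP) process has $v=e^{2t}-1$, and the EDM process has $v=t^2$. Generation runs from large $v$ to small $v$. We write $p_r(x,v)$ for the density of $X_v$ given $Z=r$, and $\gamma_r(x,v)$ for the posterior probability of class $r$. A class is log-concave if $-\log P_r$ is convex, with the value $+\infty$ allowed.

\subsection{Information Theory}
Logarithms are natural, and $c,C$ denote positive universal constants. For a probability vector $\alpha$, set
\[
B_\alpha(v)=-\log\int\prod_r p_r(x,v)^{\alpha_r}\dd x\ \ge 0 .
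\]
For two classes and $0<\alpha_1<1$, this is $1-\alpha_1$ times the R\'enyi divergence of order $\alpha_1$. The weights $\alpha_r=\alpha_s=\frac12$ give the Bhattacharyya distance $B_{rs}$, and with it the overlap
\[
O_{rs}(v)=\E\sqrt{\gamma_r\gamma_s}=\sqrt{\pi_r\pi_s}\,e^{-B_{rs}(v)} .
\]
The binary entropy of $x$ is at most $2\sqrt{x(1-x)}$ \citep{lin}. Hence, for $K=2$,
\begin{equation}\label{eq:HB}
H(Z|X_v)\le 2O_{12}(v)\le e^{-B_{12}(v)} .
\end{equation}

\section{Theoretical Analysis}
This section states the results and explains their mechanisms. The proofs are in the appendices.

\subsection{Problem Setup: Resolved Peaks}
Let $Y$ be a function of $Z$, namely the cell of a partition that contains $Z$. The entropy profile and the entropy production per unit of $\log v$ are
\[
H(v)=H(Y|X_v),\qquad F(v)=vH'(v)\ge0 .
\]
For the VP process, $\partial_tH=2F/(1-e^{-2t})$. The choice $Y=Z$ gives the full class entropy. Since the prior is arbitrary, the setup also covers the non-exhaustive and rebalanced binary partitions of \citet{handke}.

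\begin{definition}
A profile has $N$ \emph{resolved peaks of height $\varepsilon$} if there are noise levels $v_0>w_1>v_1>\dots>w_N>v_N>0$ such that, for every $j$,
\[
F(w_j)\ge\varepsilon\qquad\text{and}\qquad F(w_j)\ge2\max\{F(v_{j-1}),F(v_j)\}.
\]
\end{definition}

\subsection{Log-concave Classes}

\begin{theorem}[Convexity]\label{thm:convex}
Let $P_1,\dots,P_K$ be log-concave densities on $\R^d$. For every probability vector $\alpha$, the function $B_\alpha$ is non-increasing and convex on $(0,\infty)$. In particular, each overlap $O_{rs}$ is log-concave in $v$.
\end{theorem}

The second derivative of $B_\alpha$ contains one negative term, the variance of the squared score gap. The Brascamp--Lieb inequality bounds it by a curvature term that is already present, with exactly the coefficient needed. No bound on the means or covariances enters.

\begin{corollary}[Shape of the profile]\label{cor:shape}
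\leavevmode
\begin{enumerate}
\item[(a)] For two log-concave classes with any prior, and all $0<w<v$,
\[
H(w)\le\exp\bigl(-(1-w/v)\,F(v)\bigr).
\]
\item[(b)] Let $h$ be a pointwise limit of profiles of $K$ log-concave classes, where the dimension, classes, prior and partition may vary along the sequence. Then $h$ has at most $\binom K2$ discontinuities. If $K=2$ and $h$ is discontinuous at $v_c$, then $h=0$ on $(0,v_c)$.
\end{enumerate}
\end{corollary}

Part (a) justifies reading a tall peak as commitment. After the production reaches a large value $F$, reducing the noise variance by a fraction $x/F$ leaves at most $e^{-x}$ nats. The inequality involves only the profile, so a profile that violates it cannot come from two log-concave classes.

\subsection{The Number of Peaks}
One might now expect two log-concave classes to have a single peak, or at least a bounded number. The true order is $\log\log d$.

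\begin{theorem}[Peak count]\label{thm:count}
\leavevmode
\begin{enumerate}
\item[(a)] Let $d\ge16$ and $\varepsilon>0$. If a profile of $K$ log-concave classes in $\R^d$, with any prior and partition, has $N$ resolved peaks of height $\varepsilon$, then
\[
N\le C\bigl(K^2\log\log d+K/\varepsilon\bigr).
\]
If $K=2$, then also $H(v_N)\le\exp(5/\varepsilon-N/56)$.
\item[(b)] For all large $d$ there is a product density $P_2$ on $\R^d$, with $\frac12\Id\preceq-\nabla^2\log P_2\preceq2\Id$, such that the equiprobable classes $P_1=\mathcal N(0,\Id)$ and $P_2$ give at least $c\log\log d$ resolved peaks of height $c\sqrt{\log d}$.
\end{enumerate}
Thus, for fixed $K\ge2$ and $\varepsilon>0$, the maximal number of resolved peaks of height $\varepsilon$ over mixtures of at most $K$ log-concave classes is $\Theta(\log\log d)$.
\end{theorem}

Both bounds reflect one mechanism. To bring a tall peak down by half, the reverse process must increase $B_{12}$ by a constant. After $j$ peaks the overlap is therefore exponentially small in $j$, and a further peak requires an exponentially large squared score gap. Log-concavity limits that gap to $O((1+B_{12})\log d)$, which leaves room for $O(\log\log d)$ peaks. In part (b), the classes differ by ripples of geometrically increasing frequency. Each ripple becomes visible just after the previous one has pushed the production down.

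\subsection{General Class Structure}\label{sec:general}
We call a sequence of class structures, indexed by $d$, \emph{pure} if the following holds for each fixed $v\ge0$. Under class $r$, the quantity $d^{-1}\log p_s(X_v,v)$ converges in probability to a constant $f_{rs}(v)$, and $f_{rr}(v)>f_{rs}(v)$ for $s\ne r$. For fixed positive priors, this gives both properties required of a pure density decomposition by \citet{achilli} and \citet{handke}: self-averaging, and identifiability at finite noise.

By the Markov property of the forward process, the states at increasing noise levels form a chain of successively coarser observations of $Z$. The next theorem shows that, conversely, any finite chain can be reproduced.

\begin{theorem}[Universality]\label{thm:universal}
Fix $K\ge2$ and $\delta\in(0,\frac12)$. For each $d$, take a chain of channels $Z\to S_1\to\dots\to S_m$ whose output alphabets have total size at most $\log d$, and thresholds $d^\delta\le\tau_1<\dots<\tau_m\le d^{1-\delta}$. Let $S_{m+1}$ be constant.

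There are pure classes $P_1,\dots,P_K$ on $\R^d$, with means of norm $o(1)$ and covariances $\Id+o(1)$ in operator norm, with the following property for all large $d$. For every prior, every partition, and every $v\ge d^\delta$ with $\min_i|\log(v/\tau_i)|\ge(\log d)^{-1/3}$,
\[
\bigl|H(Y|X_v)-H(Y|S_j)\bigr|\le\frac1{\log d},\qquad j=1+\#\{i:\tau_i<v\}.
\]
\end{theorem}

We give three consequences for two classes, and one consequence of the construction.

\paragraph{Every profile occurs}
Let $h:(0,\infty)\to[0,\log2]$ be non-decreasing, and take equal priors. Place $\Theta(\sqrt{\log d})$ thresholds on a geometric grid centered at $\sqrt d$, with spacing $(\log d)^{-1/4}$ in $\log v$. Let $S_j$ be $Z$ erased with probability $h(\tau_j/\sqrt d)/\log2$. The theorem applies at the midpoints of the grid, and $H$ is monotone. Hence $H(w\sqrt d)\to h(w)$ at every continuity point of $h$.

\paragraph{Many peaks}
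Take equal priors, $m=\lfloor(\log d)^{1/4}\rfloor$ and $\tau_j=e^j\sqrt d$, and let $S_j$ be $Z$ erased with probability $(j-1)/m$. By the mean value theorem, $F$ exceeds $c(\log d)^{1/12}$ near each threshold and falls to $O(1/\log d)$ on either side. There are thus $m$ resolved peaks of diverging height. Purity cannot replace log-concavity in Theorem~\ref{thm:count}(a).

\paragraph{Rebalancing the prior}
Take $\tau_1=2d^\delta$, $\tau_2=d^{1-\delta}$ and $S_1=Z$, and let $S_2$ be $Z$ flipped with a small fixed probability. With equal priors, almost all the entropy is produced at $\tau_2$. For small $\pi_1$ we have $I(Z;S_2)=O(\pi_1)$ and $H(Z)\ge\pi_1\log(1/\pi_1)$, so almost all of it is produced at $\tau_1$. For pure classes, rebalancing can therefore move the main transition by $(\frac12-\delta)\log d+O(1)$ in VP time.

\paragraph{One log-concave class is not enough}
Let $P_1=\mathcal N(0,\Id)$. Obtain $P_2$ from $P_1$ by adding, with probability $\frac12$, one of the random spikes of Appendix~\ref{app:universal}. The estimates there show that $B_{12}\to\frac12\log2$ below the spike's threshold and $B_{12}\to0$ above it. So $B_{12}$ is not convex for large $d$.

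\section{Limitations and Future Work}
Our results concern the exact, unguided process, and we report no experiments. Theorem~\ref{thm:count} is sharp in $d$, but we do not know the optimal dependence on $K$, there or in Corollary~\ref{cor:shape}(b). Shallow ripples of $F$ are not counted. The constant in the lower bound is very small, so that bound is a purely asymptotic obstruction. The classes of Theorem~\ref{thm:universal} satisfy the formal definition of purity, but they contain sparse spikes. The theorem does not address narrower families such as short-range spin systems.

\section{Conclusion}
For two log-concave classes, the single-peak picture is nearly correct. A tall peak forces commitment, and there can be only $O(\log\log d)$ resolved peaks of a fixed height. This bound is attained. Self-averaging alone imposes no shape on the limiting profile beyond monotonicity, so a theory that assigns one speciation time to each pair of classes needs further assumptions.

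\appendix

\section{Convexity for Log-concave Classes}\label{app:convex}

\subsection{Noised Log-concave Densities}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Hilbert--Schmidt norm. We use the inequality of \citet{bl} in the following form. If $\mu\propto e^{-V}$ with $V$ smooth and convex, then
\begin{equation}\label{eq:BL}
(\theta\cdot\nabla f)^2\le g\;\theta^\top\nabla^2V\theta\ \text{ for all $x$ and $\theta$}
\qquad\Longrightarrow\qquad \Var_\mu f\le\E_\mu g .
\end{equation}
The case of a singular Hessian follows by adding a vanishing multiple of $|x|^2$ to $V$.

Write $p_r=e^{-V_r}$ and $A_r=\nabla^2V_r$. Given $Z=r$ and $X_v=x$, the law of $X$ is a log-concave function times a Gaussian density of variance $v$. It therefore satisfies the Poincar\'e inequality $\Var f\le v\,\E|\nabla f|^2$. Let $\bar X$ be $X$ centered under this law. Differentiating the convolution gives, for symmetric $M$,
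\[
A_r=\frac{\Id}{v}-\frac{\E[\bar X\bar X^\top]}{v^2},\qquad
\nabla^3V_r[M,\theta]:=\sum_{i,j,k}\partial_{ijk}V_r\,M_{ij}\theta_k=-\frac{\E[(\theta\cdot\bar X)\,\bar X^\top M\bar X]}{v^3}.
\]

\begin{lemma}\label{lem:derivs}
We have $0\preceq A_r\preceq\Id/v$ and $|\nabla^3V_r[M,\theta]|\le\frac2v\|M\|\sqrt{\theta^\top A_r\theta}$.
\end{lemma}
\begin{proof}
By the Poincar\'e inequality, the form $Q(f,g)=v\,\E[\nabla f\cdot\nabla g]-\Cov(f,g)$ is positive semidefinite. Take $f=\theta\cdot\bar X$ and $g=\bar X^\top M\bar X$. Then $Q(f,f)=v^2\theta^\top A_r\theta$, which gives the first claim. Also $Q(g,g)\le4v\,\E|M\bar X|^2\le4v^2\|M\|^2$. Since $\E\nabla g=0$, we have $Q(f,g)=v^3\nabla^3V_r[M,\theta]$. The second claim is the Cauchy--Schwarz inequality for $Q$.
\end{proof}

Locally uniformly in $v>0$, all derivatives of $V_r$ grow at most polynomially in $x$ \citep[Lemma~2.2]{kp}, and $p_r$ has exponential tails. The same then holds for finite mixtures of the $p_r$. This justifies every differentiation under the integral and every integration by parts below.

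\subsection{Proof of Theorem~\ref{thm:convex}}
Put
\[
V=\sum_r\alpha_rV_r,\qquad A=\nabla^2V,\qquad u_r=\nabla V_r-\nabla V,\qquad \Phi=\sum_r\alpha_r|u_r|^2 .
\]
Let $\av\cdot$, $\Var$ and $\Cov$ refer to the probability measure proportional to $e^{-V}$. The heat equation reads $\partial_vV_r=\frac12\Delta V_r-\frac12|\nabla V_r|^2$. Averaging it over $r$ gives
\begin{equation}\label{eq:Bprime}
\partial_ve^{-V}=\tfrac12\Delta e^{-V}+\tfrac12\Phi e^{-V},\qquad\text{hence}\qquad B_\alpha'=-\tfrac12\av\Phi\le0 .
\end{equation}
Define $\mathcal L=\Delta-\nabla V\cdot\nabla$ and $D=\partial_v-\frac12\Delta+\nabla V\cdot\nabla$. We have $\partial_v+\frac12\Delta=D+\mathcal L$ and $\av{\mathcal Lf}=0$. So \eqref{eq:Bprime} gives
\begin{equation}\label{eq:evol}
\frac{\mathrm d}{\mathrm dv}\av f=\av{Df}+\tfrac12\Cov(f,\Phi).
\end{equation}
Direct differentiation yields
\begin{equation}\label{eq:rules}
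D(f^2)=2fDf-|\nabla f|^2,\qquad D\nabla f=\nabla Df-A\nabla f,\qquad D\nabla V_r=-A_ru_r .
\end{equation}
Since $\sum_r\alpha_ru_r=0$, the terms containing $D\nabla V$ and $Au_r$ cancel in the following sums:
\[
D\Phi=-2\sum_r\alpha_ru_r^\top A_ru_r-\sum_r\alpha_r\|A_r-A\|^2,\qquad \nabla\Phi=2\sum_r\alpha_rA_ru_r .
\]
Set $\Gamma=\sum_r\alpha_r\av{u_r^\top A_ru_r}$ and $G=\sum_r\alpha_r\av{\|A_r-A\|^2}$. Every $A_r$ is positive semidefinite, so Cauchy--Schwarz gives
\[
(\theta\cdot\nabla\Phi)^2\le4\Bigl(\sum_r\alpha_ru_r^\top A_ru_r\Bigr)\theta^\top A\theta .
\]
By \eqref{eq:BL} and Lemma~\ref{lem:derivs},
\begin{equation}\label{eq:var}
\Var\Phi\le4\Gamma\le4\av\Phi/v .
\end{equation}
Equation \eqref{eq:evol} gives $-\av\Phi'=G+2\Gamma-\frac12\Var\Phi$. Therefore
\begin{equation}\label{eq:Jprime}
G\le-\av\Phi'\le G+2\av\Phi/v ,
\end{equation}
and $B_\alpha''\ge G/2\ge0$. \qed

\subsection{Entropy-production Inequalities}
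For a pair $r<s$, let $\av\cdot_{rs}$ be the average above with $\alpha_r=\alpha_s=\frac12$. Put
\[
\phi_{rs}=\tfrac v4|\nabla V_r-\nabla V_s|^2,\qquad a_{rs}=\av{\phi_{rs}}_{rs}=-2vB_{rs}' .
\]
From \eqref{eq:var} and $\sqrt{\gamma_r\gamma_s}\le\frac12$ we obtain, for every function $g\ge0$,
\begin{equation}\label{eq:pair}
\av{(\phi_{rs}-a_{rs})^2}_{rs}\le4a_{rs},\qquad \E[\gamma_r\gamma_s\,g(X_v)]\le\tfrac12O_{rs}\av g_{rs}.
\end{equation}
Let $\Sigma(x)$ be the covariance of $\nabla V_r(x)$ when $r$ is drawn from the posterior. For a cell $y$ of the partition, let $\gamma_y$ be its posterior probability and $g_y=\nabla\log\gamma_y$. Define
\[
f=v\sum_y\gamma_y|g_y|^2,\qquad T=v\tr\Sigma=4\sum_{r<s}\gamma_r\gamma_s\phi_{rs}.
\]
The vector $g_y$ is the posterior mean of the class score within cell $y$, minus its overall posterior mean. The law of total variance gives $0\le f\le T$.

\begin{lemma}\label{lem:production}
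We have $F=\frac12\E f\le\sum_{r<s}O_{rs}a_{rs}$ and $vF'\le F+\E[fT]$.
\end{lemma}
\begin{proof}
De Bruijn's identity gives $H'=\frac12\E|g_Y|^2$ \citep[Appendix~A.1]{handke}. The first claim follows from $f\le T$ and \eqref{eq:pair}.

Let $e^{-V_{\rm mix}}$ be the density of $X_v$, and $e^{-V_y}$ its density given $Y=y$, so that $g_y=\nabla V_{\rm mix}-\nabla V_y$. The identities \eqref{eq:evol} and \eqref{eq:rules} do not use convexity. Apply them to these two heat flows with all the weight on $V_y$. Then $\Phi=0$ and $Dg_y=-\nabla^2V_{\rm mix}\,g_y$. This recovers the known formula \citep{wibisono}
\[
H''=-\tfrac12\E\|\nabla g_Y\|^2-\E\bigl[g_Y^\top\nabla^2V_{\rm mix}\,g_Y\bigr].
\]
Now $\nabla^2V_{\rm mix}=\sum_r\gamma_rA_r-\Sigma\succeq-(\tr\Sigma)\Id$. Hence $v^2H''\le\E[fT]$, and $vF'=F+v^2H''$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
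(a) Since $O_{12}\le\frac12$, Lemma~\ref{lem:production} gives $F(v)\le-vB_{12}'(v)$. By convexity,
\[
B_{12}(w)\ge B_{12}(v)-(v-w)B_{12}'(v)\ge(1-w/v)F(v).
\]
Now apply \eqref{eq:HB}.

(b) Lemma~\ref{lem:production} gives $H'\le2\sum_{r<s}O_{rs}'$, so every increment of $H$ is at most the corresponding increment of $2\sum_{r<s}O_{rs}$. By Helly's theorem, we may pass to a subsequence along which each $O_{rs}$ converges pointwise. Each limit is non-decreasing and log-concave. It is therefore continuous, except possibly at one point, below which it vanishes. The function $h$ is continuous wherever all these limits are. For $K=2$, the last claim follows from \eqref{eq:HB}.
\end{proof}

\section{Upper Bound on the Number of Peaks}

\subsection{The Score Gap at a Given Overlap}

\begin{lemma}\label{lem:speed}
For any two log-concave classes in $\R^d$ and all $v>0$, we have $a_{rs}\le C(1+B_{rs})\log(2d)$.
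\end{lemma}
\begin{proof}
We may assume $P_r\ne P_s$. Use the notation of Appendix~\ref{app:convex} with $\alpha_r=\alpha_s=\frac12$, and set
\[
u=\tfrac12(\nabla V_r-\nabla V_s),\qquad U=\nabla u=\tfrac12(A_r-A_s),\qquad J=\av{|u|^2}.
\]
Then $\Phi=|u|^2$, $G=\av{\|U\|^2}$ and $a_{rs}=vJ$. Gaussian convolution is injective, so $J>0$.

\emph{Step 1: the frequency $\rho=G/J$ is almost monotone.} By \eqref{eq:rules}, $Du=-Au$, and then
\[
D\|U\|^2=-\|\nabla U\|^2-4\tr(UAU)-2\nabla^3V[U,u].
\]
Integration by parts, Cauchy--Schwarz and Bochner's identity for each component of $u$ give
\[
G^2=\av{u\cdot\mathcal Lu}^2\le J\av{|\mathcal Lu|^2}=J\bigl\langle\|\nabla U\|^2+\tr(UAU)\bigr\rangle .
\]
Lemma~\ref{lem:derivs} gives
\[
|\nabla^3V[U,u]|\le2v^{-3/2}\|U\|\,|u|,\qquad \bigl|\theta\cdot\nabla\|U\|^2\bigr|\le\tfrac4v\|U\|\sqrt{\theta^\top A\theta}.
\]
By \eqref{eq:BL}, the second bound implies $\Var\|U\|^2\le16G/v^2$. Together with \eqref{eq:var}, this gives $\frac12|\Cov(\|U\|^2,\Phi)|\le4v^{-3/2}\sqrt{GJ}$. Substituting into \eqref{eq:evol},
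\[
G'\le-G^2/J+8v^{-3/2}\sqrt{GJ}.
\]
By \eqref{eq:Jprime}, $\rho\le-J'/J\le\rho+2/v$. Consequently $\rho'\le2\rho/v+8v^{-3/2}\sqrt\rho$. The function $\nu=1+v\rho$ thus satisfies
\[
v\nu'\le3v\rho+8\sqrt{v\rho}\le7\nu ,
\]
so $\nu(v)/v^7$ is non-increasing.

\emph{Step 2: the dimension bounds the frequency.} By dilation, it suffices to prove the lemma at $v=1$. We may assume $J(1)\ge1$. On $[\frac12,1]$, Step~1 gives $\rho\ge\kappa:=2^{-7}\nu(1)-1$. If $\kappa\ge1$, then
\[
G(\tfrac12)\ge J(\tfrac12)\ge e^{\kappa/2}J(1)\ge e^{\kappa/2}.
\]
The operator norm of $U$ is at most $1/(2v)$, so $G(\frac12)\le d$. In all cases, therefore, $\nu(1)\le C\log(2d)$.

\emph{Step 3: integration.} On $[1,2]$ we now have $-J'/J\le2^7\nu(1)+2\le C\log(2d)$. Hence
\[
B_{rs}(1)\ge B_{rs}(1)-B_{rs}(2)=\tfrac12\int_1^2J\dd v\ge\frac{cJ(1)}{\log(2d)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}(a)}
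Let $b=2\log\log d$. Call a pair \emph{active} at noise $v$ if $B_{rs}(v)\le b$, and let $\bar a(v)$ be the sum of $a_{rs}$ over the active pairs. Set $e_{rs}=(\phi_{rs}-a_{rs})_+$ for active pairs and $e_{rs}=\phi_{rs}$ for the others. Then $\phi_{rs}\le\bar a+e_{rs}$. Since $4\sum_{r<s}\gamma_r\gamma_s\le2$,
\[
T\le2\bar a+T_0,\qquad\text{where}\quad T_0=4\sum_{r<s}\gamma_r\gamma_se_{rs}\quad\text{satisfies}\quad T_0^2\le8\sum_{r<s}\gamma_r\gamma_se_{rs}^2 .
\]
Where $T_0\le2\bar a$ we have $fT\le4\bar af$. Elsewhere $fT\le T^2\le4T_0^2$. By \eqref{eq:pair},
\[
\E T_0^2\le4\sum_{r<s}O_{rs}\bigl(4a_{rs}+a_{rs}^2\mathbf 1_{B_{rs}>b}\bigr).
\]
Lemma~\ref{lem:production} now gives
\begin{equation}\label{eq:key}
vF'\le8\bar aF+\mathcal E,\qquad \mathcal E=\sum_{r<s}O_{rs}\bigl(65a_{rs}+16a_{rs}^2\mathbf 1_{B_{rs}>b}\bigr).
\end{equation}
So the derivative of $\log(F+\varepsilon)$ with respect to $\log v$ is at most $8\bar a+\mathcal E/\varepsilon$. Over each of the disjoint intervals $[v_j,w_j]$, the function $\log(F+\varepsilon)$ increases by at least $\log\frac43$. Therefore
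\begin{equation}\label{eq:count}
N\log\tfrac43\le\int_{v_N}^\infty\Bigl(8\bar a+\frac{\mathcal E}{\varepsilon}\Bigr)\frac{\mathrm dv}v .
\end{equation}
For each pair, change variables using $a_{rs}\,\mathrm dv/v=-2\,\mathrm dB_{rs}$. This gives $\int\bar a\dd v/v\le K^2b$. With Lemma~\ref{lem:speed}, it also gives
\[
\int\mathcal E\,\frac{\mathrm dv}v\le\sum_{r<s}\sqrt{\pi_r\pi_s}\,\Bigl(130+C\log(2d)\int_b^\infty(1+B)e^{-B}\dd B\Bigr)\le CK .
\]
Here we used $\sum_{r<s}\sqrt{\pi_r\pi_s}\le K/2$ and $e^{-b}=(\log d)^{-2}$. This proves the bound on $N$.

For $K=2$, repeat the argument with $b=\infty$. Then \eqref{eq:count} becomes $N\log\frac43\le16B_{12}(v_N)+65/\varepsilon$. Hence $B_{12}(v_N)\ge N/56-5/\varepsilon$, and \eqref{eq:HB} completes the proof. \qed

\section{Two Log-concave Classes with Many Peaks}
This section proves Theorem~\ref{thm:count}(b). We use the variable $z=1/(1+v)$, which increases during generation, and write a dot for $\mathrm d/\mathrm dz$.

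\subsection{Construction}
Let $R\ge6$ be a large universal constant, fixed below. Put $M=\lfloor\log\log d/(4\log R)\rfloor$ and $n=\lfloor d/M\rfloor$. For $1\le j\le M$, define
\[
k_j=R^j\sqrt{\log d},\qquad z_1=\tfrac12,\qquad z_{j+1}=z_j+\frac5{k_j},\qquad \beta_j^2=\frac2n\,e^{k_j(1-z_j)} .
\]
Let $\varphi$ be the standard normal density. For each $j$, give $n$ coordinates of $P_2$ the density
\[
\varphi(x)\bigl(1+\beta_j\sin(\sqrt{k_j}\,x)\bigr).
\]
The remaining coordinates are standard normal. Since $k_j\le(\log d)^{3/4}$, we have $\beta_j=d^{-1/2+o(1)}$ and $\beta_jk_j\to0$. Hence $-\nabla^2\log P_2=\Id+o(1)$ uniformly.

Set
\[
\lambda_j(z)=e^{k_j(z-z_j)},\qquad \lambda=\sum_j\lambda_j,\qquad \mathsf m(\lambda)=\tfrac14e^{-\lambda/8}\,\E\sech\bigl(\sqrt\lambda\,\xi/2\bigr),\qquad \Psi=\dot\lambda\,\mathsf m(\lambda),
\]
where $\xi$ is now a scalar standard normal. On $[z_1,z_M]$ we have $z=\frac12+o(1)$ and $z-z_j\le6/k_j$. So on this interval $\lambda_j\le e^6$, $1\le\lambda\le e^6M$ and $\dot\lambda=O(\log d)$.

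\subsection{The Entropy Production}
We claim that, uniformly on $[z_1,z_M]$,
\begin{equation}\label{eq:approx}
F=\bigl(\tfrac18+o(1)\bigr)\Psi+o(1).
\end{equation}
Under class 1, a coordinate of $X_v$ has law $\mathcal N(0,1/z)$. Given its value $x$, the clean coordinate has law $\mathcal N(zx,1-z)$. The likelihood ratio of a noised coordinate of type $j$ is therefore
\[
1+\zeta_j\sin(\sqrt{k_j}\,zx),\qquad \zeta_j^2=\beta_j^2e^{-k_j(1-z)}=2\lambda_j/n .
\]
Under class 1, the sine has mean zero. Its square and the square of the corresponding cosine have means $\frac12(1\mp e^{-2k_jz})$.

Let $\Lambda=\log(p_2/p_1)$ and $\omega=e^{-\sqrt{\log d}}$, and let $\E_1$ denote expectation under class 1. The variable $\Lambda$ is a sum of independent terms. By Taylor expansion, its mean is $-\lambda/2+O(\omega)$ and its variance is $\lambda+O(\omega)$. The third absolute moments of the terms sum to at most $d^{-1/2+o(1)}$. The posterior $\gamma_2=(1+e^{-\Lambda})^{-1}$ is a function of $\Lambda$ with three bounded derivatives, so Lindeberg replacement gives
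\[
\E_1\gamma_2=\E\bigl(1+e^{\lambda/2-\sqrt\lambda\,\xi}\bigr)^{-1}+O(\omega)=2\mathsf m(\lambda)+O(\omega).
\]
The second equality is a Gaussian change of measure. Likewise, $|\nabla\Lambda|^2$ is a sum of independent terms, with mean $z^2\dot\lambda+O(\omega)$ and variance at most $C\sum_jn\zeta_j^4k_j^2\le d^{-1+o(1)}$. Consequently
\[
F=\frac v4\,\E_1\bigl[\gamma_2|\nabla\Lambda|^2\bigr]=\frac{vz^2}2\,\Psi+O(\omega\log d).
\]
Since $vz^2=z(1-z)=\frac14+o(1)$, this proves \eqref{eq:approx}.

\subsection{Locating the Peaks}
The function $\E\sech(\sqrt\lambda\,\xi/2)$ decreases in $\lambda$. Multiplied by $\sqrt{2\pi\lambda}$, it equals $\int\sech(x/2)e^{-x^2/2\lambda}\dd x$, which increases. Thus
\begin{equation}\label{eq:m}
e^{-x}\le\mathsf m(\lambda+x)/\mathsf m(\lambda)\le e^{-x/8}\qquad(\lambda\ge1,\ x\ge0).
\end{equation}

\emph{The production falls after $z_j$.} For $j<M$, put $z_j'=z_j+4/k_j$. Separating the indices below and above $j$, we get for large $R$
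\[
k_j\le\dot\lambda(z_j)\le\dot\lambda(z_j')\le k_j\Bigl(e^4+\frac{2e^6}R+\sum_{i\ge1}R^ie^{-R^i}\Bigr)\le(e^4+1)k_j .
\]
Also $\lambda(z_j')-\lambda(z_j)\ge e^4-1$. By \eqref{eq:m},
\[
\Psi(z_j')/\Psi(z_j)\le(e^4+1)\,e^{-(e^4-1)/8}<\tfrac14 .
\]

\emph{It recovers at $z_{j+1}$.} Between $z_j$ and $z_{j+1}$, the terms $\lambda_i$ with $i\le j$ increase by at most $(5/k_j)\cdot2e^6k_j$ in total. At $z_{j+1}$, the terms with $i>j$ sum to at most $1+\sum_{i\ge1}e^{-5R^i}\le2$. So $\lambda$ increases by at most $C_0=10e^6+2$, which does not depend on $R$. Since $\dot\lambda(z_{j+1})\ge Rk_j$, \eqref{eq:m} gives
\[
\Psi(z_{j+1})/\Psi(z_j)\ge Re^{-C_0}/(e^4+1)\ge1
\]
once $R$ is large enough. This fixes $R$.

Finally, $\lambda(z_1)\le2$, so $\Psi(z_1)\ge k_1\mathsf m(2)\ge c\sqrt{\log d}$. By \eqref{eq:approx}, for large $d$ the points $z_2,\dots,z_{M-1}$ are resolved peaks of height $c\sqrt{\log d}$, with dips at $z_1',\dots,z_{M-1}'$. There are $M-2\ge c\log\log d$ of them. \qed

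\section{Universality for Pure Classes}\label{app:universal}
This section proves Theorem~\ref{thm:universal}. Implied constants may depend on $K$ and $\delta$.

\subsection{Construction}
Let $L\le\log d$ be the total alphabet size, and put $n=\lfloor d/(2L)\rfloor$. Reserve a block of $n$ coordinates for each pair $(i,\sigma)$, where $\sigma$ is a possible value of $S_i$. The other $(\frac12+o(1))d$ coordinates form the \emph{bulk}.

Let $k=\lceil2/\delta\rceil$. Choose a nonzero $g\in L^2(\varphi)$ with $|g|\le1$ that is orthogonal to all polynomials of degree at most $k$. Any $(k+2)$-dimensional space of bounded functions contains one. A sample of class $r$ is generated as follows.
\begin{enumerate}
\item Draw the bulk coordinates independently from $(1+\frac r{2K}g)\varphi$, and the other coordinates from $\varphi$.
\item Draw $S_1,\dots,S_m$ from the chain, started at $Z=r$.
\item For each $i$, add a spike of height $\mu_i=\sqrt{2(1+\tau_i)\log n}$ at a uniformly random coordinate of block $(i,S_i)$.
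\end{enumerate}

Let $W$ be the sum of the spikes. By Cauchy--Schwarz,
\[
\E[WW^\top\mid Z]\preceq\frac{m\mu_m^2}n\,\Id\preceq d^{-\delta+o(1)}\,\Id .
\]
The bulk coordinates have mean zero and unit variance. This proves the claims on means and covariances.

For purity, fix $v\ge0$. The law of large numbers applies to the bulk log-likelihood. The gap $f_{rr}-f_{rs}$ that it produces is half the Kullback--Leibler divergence between two distinct noised marginals, so it is positive. With probability tending to one, all other coordinates of $X_v$ are $O(\mu_m)$ in absolute value. On that event, their log-density under any class differs from that of $\mathcal N(0,(1+v)\Id)$ by $O(m\mu_m^2)=o(d)$. This Gaussian log-density self-averages, because $|W|^2=o(d)$. So the classes are pure.

\subsection{What the Noisy State Reveals}
Let $\eta=(\log d)^{-1/3}$, and let $v$ and $j$ be as in the theorem.

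\emph{The bulk is invisible.} Noising multiplies the Hermite component of degree $i$ in a likelihood ratio by $(1+v)^{-i/2}$. Each noised bulk coordinate therefore has $\chi^2$-divergence at most $(1+v)^{-k-1}\le d^{-2}$ from $\mathcal N(0,1+v)$. By Pinsker's inequality, the whole bulk is within $d^{-1/2}$ of a class-independent Gaussian in total variation.

Divide the other coordinates by $\sqrt{1+v}$. Spike $i$ then has height $\sqrt{2\theta_i\log n}$ in standard Gaussian noise, where $\theta_i=(1+\tau_i)/(1+v)$. For large $d$, we have $\theta_i\le1-\eta/2$ if $i<j$, and $\theta_i\ge1+\eta/2$ if $i\ge j$.

\emph{Spikes with $i<j$ are invisible.} The likelihood ratio of a spiked block against pure noise is an average $\bar\ell$ of $n$ independent variables. Each has mean one and $p$-th moment $n^{\theta_ip(p-1)}$. For independent centered variables and $1\le p\le2$, we have $\E|\sum_l\chi_l|^p\le2\sum_l\E|\chi_l|^p$ \citep{vbe}. Taking $p=1+\eta/4$ gives
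\[
\E|\bar\ell-1|^p\le4n^{(p-1)(\theta_ip-1)}\le4n^{-\eta^2/16}.
\]

\emph{Spikes with $i\ge j$ can be decoded.} Threshold the coordinates in the blocks of stage $i$ at $\sqrt{2(1+\eta/4)\log n}$. By the Gaussian tail bound, a noise coordinate crosses the threshold with total probability at most $d\,n^{-1-\eta/4}$. The spike fails to cross it with probability at most $n^{-c\eta^2}$.

For large $d$, all these errors sum to at most $\omega:=\exp(-c(\log d)^{1/3})$. Thus $S_j$ can be decoded from $X_v$ with error probability at most $\omega$. Moreover, $X_v$ can be coupled with a variable $\widetilde X$ that depends on $Z$ only through $(S_j,\dots,S_m)$, so that the two differ with probability at most $\omega$.

If two observations differ with probability at most $\omega$, the conditional entropies of $Y$ given them differ by $O(\omega\log(1/\omega))$. This follows by conditioning on the event that they agree. Together with data processing, it gives
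\[
H(Y|S_j,\dots,S_m)-O\bigl(\omega\log\tfrac1\omega\bigr)\le H(Y|X_v)\le H(Y|S_j)+O\bigl(\omega\log\tfrac1\omega\bigr).
\]
By the Markov property, $H(Y|S_j,\dots,S_m)=H(Y|S_j)$. The error is below $1/\log d$ for large $d$, uniformly in the prior, the partition and $v$. \qed

\end{document}
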